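\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,bm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\mb}{\mathbf}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Quantitative Group Testing under Bounded Adversarial Noise: A Short Proof with the Exact Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In combinatorial quantitative group testing, the defectives among $n$ items are to be found by counting them in pools fixed in advance. Suppose that an adversary may shift every count by $\Theta(n^\delta)$ and that $\Theta(n^\kappa)$ items may be misclassified, where $0<2\delta\le\kappa<1$. Li and Wang showed that the least number of pools is $\frac{1}{1-2\delta}\frac{n}{\log n}$ up to an absolute constant factor, and gave an explicit plan of this size with a nearly linear-time decoder. Their plan relies on three imported results: an optimal noiseless coin weighing scheme, the Guruswami--Umans--Vadhan expanders, and Sparse Matching Pursuit. We give a short, self-contained proof of both statements, in which these three results are replaced by a parity identity, a Vandermonde determinant, and a majority vote. The proof also determines the constant: the least number of pools is $\frac{2+o(1)}{1-2\delta}\frac{n}{\log_2 n}$, and an explicit plan of this size misclassifies $O(n^{2\delta})$ items.
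\end{abstract}

\section{Introduction}\label{sec:intro}

Group testing locates the defective members of a population of size $n$ by examining pools instead of individuals. In \emph{quantitative group testing} (QGT), also known as coin weighing, a measurement reports how many defectives the pool contains. The \emph{combinatorial} problem (CQGT) asks for pools that work for every set of defectives. With exact counts, $(2+o(1))n/\log_2 n$ non-adaptive measurements are necessary \cite{ER} and sufficient \cite{Lindstrom,CM}.

If an adversary may shift each count by $n^\delta$, one has to tolerate some number $n^\kappa$ of mistakes. This model arose in data privacy \cite{DN,DY}. Chen and Wang \cite{CW} showed that $\Theta(n/\log n)$ pools are needed when $2\delta\le\kappa<1$, while no polynomial number suffices when $\kappa<2\delta$. Li and Wang \cite{LW} then proved two things for $0<2\delta\le\kappa<1$. First, the optimal number of pools lies asymptotically between $2$ and $8$ times $\frac{1}{1-2\delta}\frac{n}{\log_2 n}$. Second, there is an explicit plan, with $48$ as the constant, whose decoder makes $O(n^\kappa)$ mistakes in time $n^{1+o(1)}$.

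We reprove both results by elementary arguments. The limit, up to a constant factor, follows from a union bound and a volume comparison. That proof takes less than a page and can be read on its own (Section~\ref{sec:limits}). The explicit plan is the harder part. Ours has the constant $2$ and makes at most $64d^2$ mistakes under noise $d=\Theta(n^\delta)$ (Theorem~\ref{thm:explicit}). It therefore also closes the gap in the first result (Theorem~\ref{thm:limit}).

We keep the strategy of \cite{LW}, which is to compute a rough estimate and then correct it with a few more pools. Three steps are done differently.
\begin{enumerate}
\item The rough estimate is read off one layer at a time, by rounding and taking parities. No noiseless scheme is needed as a subroutine.
\item Correction needs partitions of the items in which the members of any small set rarely share a cell. We define them by remainders modulo small primes. Each collision contributes a prime factor to one nonzero integer determinant, so there cannot be many. This replaces the expander theorem of \cite{GUV}.
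\item The correction itself is a majority vote, analyzed by one counting inequality. This replaces Sparse Matching Pursuit \cite{BIR}.
\end{enumerate}
Beyond linear algebra, we use only Bertrand's postulate, Chebyshev's bound $O(D\log D)$ on the $D$-th prime, standard facts about the binomial distribution, and the fast Hadamard transform.

\subsection*{Related Works}
The closest work is \cite{LW}. Besides the overall strategy, we take from it the idea of measuring each partition of an expander through a Hadamard matrix. Inverting a Hadamard matrix and rounding is the attack of Dwork and Yekhanin \cite{DY}. Our layers are an unrolled and truncated form of the parity recursion of Cantor and Mills \cite{CM} and Chang and Weldon \cite{ChangWeldon}.

Our partitions are an integer analogue of the expanders of Guruswami, Umans and Vadhan \cite{GUV}. The use of the powers $j^{h^i}$ together with base-$h$ digits comes from that paper and from Parvaresh and Vardy \cite{PV}. In place of their interpolation argument we compare the size of a determinant with its divisibility. This is the determinant method of Bombieri and Pila \cite{BP}, in the sieve form used by Helfgott and Venkatesh \cite{HV}; a polynomial counterpart is used for subspace designs in \cite{GK}. The vote and its analysis follow the parallel decoders of Sipser and Spielman \cite{SS} and Spielman \cite{Spielman}. The union bound streamlines the one in \cite{LW}, and the converse is a version of the concentration arguments of Erd\H{o}s and R\'enyi \cite{ER} and Moser \cite{Moser}.

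Other noise models lead to different questions. Exact recovery is studied in \cite{Bshouty,EMP} when only some of the outcomes are corrupted, and in \cite{LSLM} when the noise is random.

Section~\ref{sec:formulation} states the problem and its fundamental limit. Section~\ref{sec:algo} builds and decodes the explicit plan, Section~\ref{sec:limits} proves the limit, and Section~\ref{sec:conclusion} discusses what remains open.

\section{The Problem and Its Fundamental Limit}\label{sec:formulation}

\subsection{Problem formulation}
The \emph{data vector} $\bm x\in\{0,1\}^n$ marks the defectives among the items $[n]=\{1,\dots,n\}$. A non-adaptive plan is a \emph{pooling matrix} $\mb R\in\{0,1\}^{s\times n}$, whose rows are the pools. Its \emph{pooling complexity} is $s$. The decoder sees a vector $\bm y$ with $\norm{\bm y-\mb R\bm x}_\infty\le d$ and returns an estimate $\hat{\bm x}\in\{0,1\}^n$. The number of \emph{mistakes} is the Hamming distance $\norm{\hat{\bm x}-\bm x}_0$.

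\begin{definition}[\cite{LW}]
A pooling matrix $\mb R$ \emph{separates} a vector $\bm z$ if $\norm{\mb R\bm z}_\infty>2d$. It is \emph{$(n,k,d)$-detecting} if it separates $\bm x-\bm x'$ for all data vectors with $\norm{\bm x-\bm x'}_0>k$. The least pooling complexity of such a matrix is $s^*(n,k,d)$.
\end{definition}

Throughout, $0<2\delta\le\kappa<1$ are fixed, $d=\Theta(n^\delta)$, $k=\Theta(n^\kappa)$, and $n$ is sufficiently large. Logarithms are to base $2$. Running times count arithmetic operations, and \emph{explicit} means computable deterministically in polynomial time.

\subsection{The limit on the pooling complexity}

\begin{theorem}\label{thm:limit}
For $0<2\delta\le\kappa<1$,
\[
s^*(n,k,d)=\frac{2+o(1)}{1-2\delta}\,\frac{n}{\log n}.
\]
\end{theorem}
\begin{IEEEproof}
Combine part (b) of Lemma~\ref{lem:ach} with Lemma~\ref{lem:conv}. Both are proved in Section~\ref{sec:limits}.
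\end{IEEEproof}

\begin{lemma}[Achievability]\label{lem:ach}
We have $s^*(n,k,d)\le\frac{C+o(1)}{1-2\delta}\frac{n}{\log n}$ (a) with $C=4$, by random pools alone, and (b) with $C=2$.
\end{lemma}

\begin{lemma}[Converse]\label{lem:conv}
We have $s^*(n,k,d)\ge\frac{2-o(1)}{1-2\delta}\frac{n}{\log n}$.
\end{lemma}

Part (a) and the converse, with $k=n^\kappa$ and $d=n^\delta$, already give \cite[Theorem~2.1]{LW}. Only part (b) depends on the next section.

\section{An Explicit Plan with Optimal Pooling Complexity}\label{sec:algo}

Let $\mb H_2=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, and let $\mb H_{2^i}$ be its $i$-th Kronecker power. For $N=2^i$, the matrix $\mb H_N$ multiplies Euclidean lengths by $\sqrt N$, and it can be applied or inverted in $O(N\log N)$ operations. We use the following observation twice.
\begin{quote}
\emph{Rounding.} If $\bm v$ is an integer vector and $\norm{\bm u-\bm v}_2\le\rho$, then rounding $\bm u$ recovers all but at most $4\rho^2$ coordinates of $\bm v$.
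\end{quote}
Indeed, each wrong coordinate contributes at least $1/4$ to $\norm{\bm u-\bm v}_2^2$.

\subsection{A layered construction}\label{subsec:layers}
Set
\[
t=\lceil(\log n)^{2/3}\rceil,\qquad a=\lceil 2\log d\rceil+t,\qquad b=\lfloor\log n\rfloor-t,\qquad L=b-a.
\]
Let $M$ be the least multiple of $2^b$ with $LM/2\ge n$. Since $L=(1-2\delta+o(1))\log n$ and $2^b=o(n/\log n)$,
\begin{equation}\label{eq:M}
M=\frac{2+o(1)}{1-2\delta}\,\frac{n}{\log n},\qquad 2^b=o(M).
\end{equation}
Pad $\bm x$ with zeros and cut it into $L$ \emph{layers} $\bm x_a,\dots,\bm x_{b-1}\in\{0,1\}^{M/2}$. The padding items are simply left out of every pool. For $a\le i<b$, define
\[
\mb Q_i=\mb H_{2^i}\otimes\begin{bmatrix}1\\0\end{bmatrix}\otimes\mb I_{M/2^{i+1}},
\qquad
\mb G_i=\mb H_{2^i}^{-1}\otimes\begin{bmatrix}1&1\end{bmatrix}\otimes\mb I_{M/2^{i+1}}.
\]
We will measure $\sum_i\mb Q_i\bm x_i$ and use $\mb G_i$ to extract the $i$-th layer modulo $2$.

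\begin{lemma}[Layers]\label{lem:layers}
\begin{enumerate}
\item $\mb G_i\mb Q_i=\mb I$, and for $l>i$ all entries of $\mb G_i\mb Q_l$ are even integers.
\item The operator norms of $\mb Q_i$ and $\mb G_i$ are $2^{i/2}$ and $2^{(1-i)/2}$.
\item The outcomes of $(1+o(1))M$ explicit pools give $\sum_i\mb Q_i\bm x_i$ with error at most $3d$ in each coordinate.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Kronecker products multiply factor by factor, and so do their norms. This gives $\mb G_i\mb Q_i=\mb I$ and part 2. For $l>i$ we can write $\mb Q_l=\mb H_{2^i}\otimes\mb H_2\otimes\mb W$ with $\mb W$ an integer matrix. Hence $\mb G_i\mb Q_l=\mb I\otimes[\,2\ \ 0\,]\otimes\mb W$.

The matrix $[\,\mb Q_a\ \cdots\ \mb Q_{b-1}\,]$ has $M$ rows with entries in $\{0,\pm1\}$. Each row equals $2\bm r^+-\bm r^{\mathrm{supp}}$, where the pool $\bm r^+$ marks its entries $+1$ and the pool $\bm r^{\mathrm{supp}}$ marks its support. Measuring these pools gives error at most $3d$. Every $\mb Q_i$ has the left Kronecker factor $\mb H_{2^a}$, which has no zero entry. So there are at most $M/2^a=o(M)$ distinct supports, and each is measured only once.
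\end{IEEEproof}

\subsection{Partitions with few collisions}\label{subsec:partitions}
Let $K$ be an integer with $1\le K\le n$, and let $q$ be a prime with $n<q\le 2n$. Set
\[
m=\lceil\sqrt{\log n}\,\rceil,\qquad h=\lceil(2K)^{1/m}\rceil,\qquad D=\lceil 16\,mh\log q\rceil .
\]
For an item $j\in[n]$ and $0\le i<m$, let $j_i\in\{1,\dots,q-1\}$ be the remainder of $j^{h^i}$ modulo $q$. For each of the first $D$ primes $p$, partition the items into \emph{$p$-cells} according to the value of
\[
(j_0\bmod p,\ \dots,\ j_{m-1}\bmod p).
\]

\begin{lemma}[Collisions]\label{lem:det}
Let $U\subseteq[n]$ with $|U|\le 2K$. There are at most $D|U|/8$ pairs $(j,p)$ such that $j\in U$ shares its $p$-cell with another element of $U$.
\end{lemma}
\begin{IEEEproof}
Put $w=|U|$, so that $w\le h^m$. Write each integer $0\le\ell<w$ in base $h$ as $\ell=\sum_{i<m}\ell_ih^i$, and form the $w\times w$ integer matrix
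\[
V_{j,\ell}=j_0^{\ell_0}j_1^{\ell_1}\cdots j_{m-1}^{\ell_{m-1}},\qquad j\in U,\quad 0\le \ell<w .
\]
Modulo $q$ we have $V_{j,\ell}\equiv j^\ell$, a Vandermonde matrix with distinct nodes. Thus $\det\mb V\ne0$. Also $|\det\mb V|\le w!\,q^{m(h-1)w}\le q^{mhw}$, because $w<q$.

Suppose that $U$ meets $w-\Delta_p$ of the $p$-cells. Rows belonging to the same $p$-cell are congruent modulo $p$. Subtracting one row of each cell from the others makes $\Delta_p$ rows divisible by $p$, so $p^{\Delta_p}$ divides $\det\mb V$. Therefore
\[
2^{\sum_p\Delta_p}\le\prod_p p^{\Delta_p}\le|\det\mb V|\le q^{mhw}.
\]
A cell with $c\ge2$ elements of $U$ contributes $c\le2(c-1)$ pairs. So the number of pairs is at most $2\sum_p\Delta_p\le 2mhw\log q\le Dw/8$.
\end{IEEEproof}

These partitions have few cells. We have $h=2^{O(m)}$ and $h^m\le2^{m+1}K$. Hence $D=2^{O(m)}$, and by Chebyshev's bound each of our primes satisfies $p\le h(\log n)^{O(1)}$. There are at most $\min(n,p^m)$ nonempty $p$-cells. Let $N$ be the least power of two that is at least the number of nonempty cells in every partition. Then
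\begin{equation}\label{eq:DN}
N\le 2n,\qquad DN\le K(\log n)^{O(m)}.
\end{equation}

\subsection{Decoding by majority vote}\label{subsec:vote}

\begin{theorem}[Correction]\label{thm:correct}
For $1\le K\le n$ and any noise bound $d>0$, there is an explicit plan with at most $K(\log n)^{O(\sqrt{\log n})}$ pools that has the following property. From its outcomes and any estimate of $\bm x$ with at most $K$ mistakes, one can compute an estimate with at most $64d^2$ mistakes in $n2^{O(\sqrt{\log n})}$ operations.
\end{theorem}
\begin{IEEEproof}
Let $E=\lfloor16d^2\rfloor$. We may assume that $K>4E$, as otherwise the given estimate will do.

\emph{The pools.} Let $\mb B_p$ be the $N\times n$ matrix whose rows are the indicators of the nonempty $p$-cells, followed by zero rows. Each row of $\mb H_N\mb B_p$ has entries $\pm1$, so it is the difference of two pools. Take these $2DN$ pools, whose number is bounded by \eqref{eq:DN}.

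They give $\mb H_N\mb B_p\bm x$ with error at most $2d$ per coordinate. Applying $\mb H_N^{-1}$ gives $\mb B_p\bm x$ within Euclidean distance $2d$. After rounding, we have a \emph{reported count} of defectives for every cell, and for each $p$ at most $E$ of these counts are wrong.

\emph{The vote.} A cell \emph{objects} to the current estimate if its reported count differs from the count predicted by that estimate. In one round, we simultaneously flip the estimate at every item for which more than half of its $D$ cells object.

Let $S$ and $S'$ be the sets of mistakes before and after a round, and suppose that $|S|\le K$. Call a pair $(j,p)$ \emph{reliable} if the $p$-cell of $j$ has a correct reported count and contains no element of $S\setminus\{j\}$. In that case the cell objects exactly when $j\in S$. An item with more than $D/2$ reliable pairs is therefore correct after the round. So each $j\in S'$ has at least $D/2$ unreliable pairs.

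Choose $T\subseteq S'$ of size $\min(|S'|,K)$, and put $U=S\cup T$. We count the unreliable pairs $(j,p)$ with $j\in T$. By Lemma~\ref{lem:det}, $j$ shares its cell with another element of $U$ in at most $D|U|/8$ of them. In each of the others, $j$ is the only element of $U$ in a cell whose reported count is wrong. There are at most $DE$ of those. Hence
\[
\frac{D|T|}{2}\le\frac{D(|S|+|T|)}{8}+DE,\qquad\text{that is,}\qquad 3|T|\le|S|+8E.
\]
Since $|S|+8E<3K$, we get $|T|<K$, and so $T=S'$. Thus $|S'|<K$ and
\[
|S'|-4E\le\tfrac13\,(|S|-4E).
\]
After $\lceil\log n\rceil$ rounds there are fewer than $4E+1$ mistakes, hence at most $4E\le64d^2$.

Listing the cells, inverting the Hadamard matrices and running the rounds take $nD(\log n)^{O(1)}=n2^{O(m)}$ operations in all.
\end{IEEEproof}

\subsection{The complete plan and its decoder}\label{subsec:final}

\begin{theorem}\label{thm:explicit}
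There is an explicit pooling matrix $\mb R$ with $\frac{2+o(1)}{1-2\delta}\frac{n}{\log n}$ rows, and a decoder for it that always makes at most $64d^2$ mistakes and uses $n2^{O(\sqrt{\log n})}$ operations. Moreover, $\mb R$ is $(n,128d^2,d)$-detecting. In particular, it is $(n,k,d)$-detecting whenever $\kappa>2\delta$.
\end{theorem}
\begin{IEEEproof}
Let $K=\lfloor n2^{-t}\rfloor$, and note that $64d^2L\le K\le M/2$. The matrix $\mb R$ consists of the pools of Lemma~\ref{lem:layers} and $L+1$ plans from Theorem~\ref{thm:correct} with this $K$: one on each layer, and one on all $n$ items. The latter plans have $n2^{-t+o(t)}=o(n/\log n)$ pools in total. So \eqref{eq:M} gives the stated size.

By Lemma~\ref{lem:layers}, the decoder knows $\bm u=\sum_l\mb Q_l\bm x_l+\bm\nu$, where $\norm{\bm\nu}_2\le3d\sqrt M$. For $i=a,\dots,b-1$ in turn, it finds an estimate $\hat{\bm x}_i$ of $\bm x_i$ with at most $64d^2$ mistakes, as follows. Given the earlier estimates, it computes
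\begin{equation}\label{eq:peel}
\mb G_i\Big(\bm u-\sum_{l<i}\mb Q_l\hat{\bm x}_l\Big)
=\bm x_i+\sum_{l>i}\mb G_i\mb Q_l\bm x_l+\mb G_i\bm\nu_i,
\qquad
\bm\nu_i:=\bm\nu+\sum_{l<i}\mb Q_l(\bm x_l-\hat{\bm x}_l).
\end{equation}
The sum over $l>i$ has even integer entries. Since $\norm{\bm x_l-\hat{\bm x}_l}_2\le8d$ for $l<i$, and $2^b=o(M)$,
\[
\norm{\bm\nu_i}_2\le3d\sqrt M+8d\sum_{a\le l<b}2^{l/2}\le4d\sqrt M .
\]
Rounding \eqref{eq:peel} and reducing modulo $2$ therefore gives $\bm x_i$ with at most
\[
4\norm{\mb G_i\bm\nu_i}_2^2\le4\cdot2^{1-a}\cdot16d^2M\le128M2^{-t}\le K
\]
mistakes. Theorem~\ref{thm:correct} turns this into the required $\hat{\bm x}_i$.

Together, the layers give an estimate of $\bm x$ with at most $64d^2L\le K$ mistakes. One more use of Theorem~\ref{thm:correct} leaves at most $64d^2$. The decoder performs $L+1$ corrections and $O(L)$ multiplications by the matrices $\mb Q_i$ and $\mb G_i$. Each multiplication costs $O(M\log M)$, which gives the running time.

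Finally, if $\norm{\mb R\bm x-\mb R\bm x'}_\infty\le2d$, then $(\mb R\bm x+\mb R\bm x')/2$ is a possible outcome for both data vectors. Its decoding is within $64d^2$ of each, so $\norm{\bm x-\bm x'}_0\le128d^2$.
\end{IEEEproof}

\section{Proofs of the Fundamental Limit}\label{sec:limits}

\subsection{Proof of achievability (Lemma~\ref{lem:ach})}
Fix $\bm z\in\{0,\pm1\}^n$ of weight $w=\norm{\bm z}_0>k$, and let $\bm r\in\{0,1\}^{1\times n}$ be a uniformly random pool. Then $\bm r\bm z$ is a shift of a binomial variable $Y$ with parameters $w$ and $1/2$. The event $|\bm r\bm z|\le2d$ confines $Y$ to an interval of length $4d$. We claim that
\begin{equation}\label{eq:anti}
\Pr\{|\bm r\bm z|\le2d\}\le\min\Big(\frac{5d}{\sqrt w},\ 1-c\Big)
\end{equation}
for some $c>0$ independent of $n$ and $\bm z$. The first bound holds because the interval contains at most $5d$ integers, each of probability at most $1/\sqrt w$. For the second, $2\delta\le\kappa$ gives $d<A\sqrt w$ for a constant $A$. So the interval misses one of the two tails $\pm(Y-w/2)\ge2A\sqrt w$. As $w>k\to\infty$, the central limit theorem bounds the probability of each tail below by a positive constant.

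Call $\bm z$ \emph{light} if $k<w\le n/\log^3n$, and \emph{heavy} if $w>n/\log^3n$. There are at most $(2n+1)^{n/\log^3n}=2^{O(n/\log^2n)}$ light vectors. By \eqref{eq:anti} and the union bound, some $O(n/\log^2n)$ pools separate all of them. It remains to separate the heavy vectors.

(a) With $s=\lceil\frac{4}{1-2\delta}\frac{n}{\log n}\rceil$ independent random pools, the probability that some heavy vector is not separated is at most
\[
3^n\Big(\frac{5d\log^{3/2}n}{\sqrt n}\Big)^{s}=3^n\,2^{-(2+o(1))n}<1 .
\]

(b) Since $128d^2\le n/\log^3n$, the matrix of Theorem~\ref{thm:explicit} separates every heavy vector.
\hfill\IEEEQED

\subsection{Proof of the converse (Lemma~\ref{lem:conv})}
Let $\mb R$ be an $(n,k,d)$-detecting matrix with $s$ rows. For a uniformly random data vector $\bm x$, each coordinate of $\mb R\bm x$ has variance at most $n/4$. Writing $\bm\mu$ for the mean of $\mb R\bm x$, we get $\mathbb E\norm{\mb R\bm x-\bm\mu}_1\le s\sqrt n/2$. By Markov's inequality, at least $2^{n-1}$ data vectors satisfy $\norm{\mb R\bm x-\bm\mu}_1\le s\sqrt n$.

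For each of them, consider the cube $\mb R\bm x+[-d,d]^s$. Since $d\le\sqrt n$, all these cubes lie in the $\ell_1$-ball of radius $2s\sqrt n$ about $\bm\mu$. The volume of that ball is $(4s\sqrt n)^s/s!\le(4e\sqrt n)^s$. If two cubes meet, their data vectors are within Hamming distance $k$. So no point is covered more than $(n+1)^k$ times, and
\[
2^{n-1}(2d)^s\le(n+1)^k(4e\sqrt n)^s .
\]
Taking logarithms,
\[
s\ge\frac{n-1-k\log(n+1)}{\log(2e\sqrt n/d)}=\frac{2-o(1)}{1-2\delta}\,\frac{n}{\log n}.
\]
\hfill\IEEEQED

\section{Discussion and Future Work}\label{sec:conclusion}

\subsection{Discussion}
The exact constant comes from correcting each layer before subtracting it. This keeps the residual noise $\bm\nu_i$ at the size of the original noise. All $(1-2\delta+o(1))\log n$ layers can then be used, and each carries half a bit per pool.

Theorem~\ref{thm:correct} also covers the explicit sparse construction of \cite{LW}. If there are at most $n^\lambda$ defectives, start from the estimate $\bm 0$. Then $n^{\lambda+o(1)}$ pools leave $O(d^2)$ mistakes. The separate fundamental limit stated in \cite{LW} for sparse data is neither used nor reproved here.

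The boundary $\kappa=2\delta$ needs a comment. Theorem~\ref{thm:limit} holds there for every constant in $k=\Theta(d^2)$, including $k=d^2$. The second bound in \eqref{eq:anti} is what makes this possible; the corresponding per-row estimate in \cite{LW} exceeds $1$ when the weight is close to $d^2$. The explicit plan guarantees $64d^2=O(n^\kappa)$ mistakes at the boundary. The explicit plan of \cite{LW} likewise meets the tolerance there only up to a constant factor (see Theorems~3.2 and~3.3 of that paper).

\subsection{Future work}
For $k=\eta d^2$ with small $\eta>0$, our detecting matrix contains $o(n/\log n)$ randomly chosen pools, and we have no fast decoder that exploits them. It would be interesting to replace them by equally simple explicit pools. A second question is whether the decoding time in Theorem~\ref{thm:explicit} can be reduced to $n(\log n)^{O(1)}$.

\begin{thebibliography}{99}
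\bibitem{ER} P. Erd\H{o}s and A. R\'enyi, ``On two problems of information theory,'' \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, vol.~8, 1963.
\bibitem{Lindstrom} B. Lindstr\"om, ``On a combinatorial problem in number theory,'' \emph{Canad. Math. Bull.}, vol.~8, 1965.
\bibitem{CM} D. G. Cantor and W. H. Mills, ``Determination of a subset from certain combinatorial properties,'' \emph{Canad. J. Math.}, vol.~18, 1966.
\bibitem{DN} I. Dinur and K. Nissim, ``Revealing information while preserving privacy,'' in \emph{Proc. ACM PODS}, 2003.
\bibitem{DY} C. Dwork and S. Yekhanin, ``New efficient attacks on statistical disclosure control mechanisms,'' in \emph{Proc. CRYPTO}, 2008.
\bibitem{CW} W.-N. Chen and I-H. Wang, ``Partial data extraction via noisy histogram queries: Information theoretic bounds,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{LW} Y.-H. Li and I-H. Wang, ``Non-adaptive combinatorial quantitative group testing with adversarially perturbed measurements,'' arXiv:2101.12653, 2021.
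\bibitem{GUV} V. Guruswami, C. Umans, and S. Vadhan, ``Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes,'' \emph{J. ACM}, vol.~56, no.~4, 2009.
\bibitem{BIR} R. Berinde, P. Indyk, and M. Ru\v{z}i\'c, ``Practical near-optimal sparse recovery in the L1 norm,'' in \emph{Proc. Allerton Conf.}, 2008.
\bibitem{ChangWeldon} S.-C. Chang and E. J. Weldon, ``Coding for $T$-user multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~6, 1979.
\bibitem{PV} F. Parvaresh and A. Vardy, ``Correcting errors beyond the Guruswami--Sudan radius in polynomial time,'' in \emph{Proc. IEEE FOCS}, 2005.
\bibitem{BP} E. Bombieri and J. Pila, ``The number of integral points on arcs and ovals,'' \emph{Duke Math. J.}, vol.~59, 1989.
\bibitem{HV} H. A. Helfgott and A. Venkatesh, ``How small must ill-distributed sets be?'' in \emph{Analytic Number Theory: Essays in Honour of Klaus Roth}. Cambridge Univ. Press, 2009.
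\bibitem{GK} V. Guruswami and S. Kopparty, ``Explicit subspace designs,'' \emph{Combinatorica}, vol.~36, 2016.
\bibitem{SS} M. Sipser and D. A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.
\bibitem{Spielman} D. A. Spielman, ``Linear-time encodable and decodable error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.
\bibitem{Moser} L. Moser, ``The second moment method in combinatorial analysis,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.
\bibitem{Bshouty} N. H. Bshouty, ``On the coin weighing problem with the presence of noise,'' in \emph{Proc. APPROX--RANDOM}, 2012.
\bibitem{EMP} G. Erdo\u{g}an, G. Maringer, and N. Polyanskii, ``Signature codes for a noisy adder multiple access channel,'' arXiv:2206.10735, 2022.
\bibitem{LSLM} T. Li, N. Sangwan, X. Li, and A. Mazumdar, ``The noisy quantitative group testing problem,'' arXiv:2601.11797, 2026.
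\end{thebibliography}

\end{document}
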